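# Minimax Regression Estimation with Strongly Mixing Observations at Any Mixing Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**— Modha and Masry estimated a regression function in Barron's class on $[-1,1]^d$ from $N$ strongly mixing observations. For mixing coefficients of order $\exp(-ck^\beta)$, their risk bound is $O((\ln N)^{1/2}N^{-\beta/(2\beta+2)})$. We show that under their hypotheses the minimax risk has exact order $N^{-(d+2)/(2d+2)}$, and we remove the requirement of exponential decay. For coefficients of order $k^{-\lambda}$, the exact order remains $N^{-(d+2)/(2d+2)}$ if $\lambda>1+2/d$, and it is $N^{-\lambda/(\lambda+1)}$ if $0<\lambda<1+2/d$. For an arbitrary mixing rate, our upper and lower bounds differ by a factor of at most $O((\ln N)^{1/(d+1)})$. One least squares estimator, which does not use the mixing rate, attains all the upper bounds, and it can be converted into a sigmoidal network. The design distribution is arbitrary, and the results extend to every order of spectral smoothness. Absolute regularity is not assumed. In place of coupling, we use covariance, moment, and Gaussian comparison inequalities derived from Grothendieck's inequality.

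**Index Terms**— Regression estimation, strong mixing, neural networks, minimax rates, effective number of observations, Grothendieck inequality.

## I. INTRODUCTION

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be a strictly stationary process in $\mathbb R^d\times\mathbb R$. We wish to recover

$$f^*(x)=E[Y_1\mid X_1=x]$$

from $Z_1,\dots,Z_N$. The risk of an estimator $\hat f$ is $E\|\hat f-f^*\|^2$, where $\|\cdot\|$ is the norm of $L^2(P_X)$ and $P_X$ is the law of $X_1$.

For bounded independent observations, and $f^*$ whose Fourier transform has a finite first moment, Barron [3] obtained the risk $O((\ln N/N)^{1/2})$ with neural networks. Modha and Masry [18, Theorem 2.1] extended this bound to strong mixing coefficients of order $\exp(-ck^\beta)$. Their estimator uses $c$ and $\beta$, and their bound replaces $N$ by an effective number of observations of order $N^{\beta/(\beta+1)}$.

Later work has taken three directions.

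- *Independent observations.* Ma and Yang [15], building on Siegel and Xu [22], showed that the minimax risk for spectral smoothness $s$ is $N^{-(d+2s)/(2d+2s)}$ up to logarithms.
- *Stronger notions of mixing.* Chen and Shen [5] and Chen and White [6] obtained rates for network sieves under absolute regularity, which permits coupling with independent blocks. Deb and Mukherjee [7] found transitions between independent and dependent rates under polynomial absolute regularity. Their localized bounds also use $\rho$-mixing.
- *Strong mixing.* The effective number of [18] is still in use [12], [13]. For $\beta\ge1$, the inequality of Merlevède, Peligrad, and Rio [16] reduces the loss to logarithms, and Kengne and Wade [13] obtain nearly optimal rates for Hölder-type classes in that case. The recent entropy bounds of Dedecker *et al.* [8] also require geometric decay. For polynomial decay, results such as [1] restrict the bracketing numbers themselves, rather than their logarithms, and so do not cover Barron's class.

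In this paper we assume only a bound on the strong mixing coefficients, which may decay arbitrarily slowly. We determine the minimax risk up to constants for all exponential rates, all logarithmic rates, and all polynomial rates but one. For every other rate we determine it up to a power of $\ln N$ smaller than one.

In Section II, we define a new effective number of observations, state the main result (Theorem 2.1), and prove its lower bound. In Section III, we prove an oracle inequality with leading constant one, which gives the upper bound. In Section IV, we establish the three inequalities for strongly mixing processes on which that proof depends. The Appendix states the known results that we use.

## II. REGRESSION ESTIMATION OVER SPECTRAL CLASSES

Fix $d\ge1$ and $s>0$. The setting of [18] is $s=1$. Put

$$\kappa=\frac d{2s},\qquad \theta=\frac{d+2s}{2d+2s}=\frac{\kappa+1}{2\kappa+1}.$$

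Unless stated otherwise, $K$ denotes a constant that depends only on $d$ and $s$ and may change between occurrences. We write $|\cdot|$ for Euclidean or Hilbert norms, $\|w\|_1=\sum_i|w_i|$ for $w\in\mathbb R^d$, and $\|V\|_r=(E|V|^r)^{1/r}$ for a random variable $V$.

### A. Dependence and the Effective Number of Observations

For two $\sigma$-fields, let

$$\alpha(\mathcal A,\mathcal A')=\sup_{A\in\mathcal A,\,A'\in\mathcal A'}|P(A\cap A')-P(A)P(A')|.$$

The strong mixing coefficients are $\alpha(k)=\alpha(\sigma(Z_i,i\le0),\sigma(Z_i,i\ge k))$. A *profile* is a sequence $1=a(0)\ge a(1)\ge\cdots\ge0$.

*Assumption 2.1 (Mixing):* $\alpha(k)\le a(k)$ for all $k\ge1$, where $a$ is a profile.

Let $k_N=\min\{k\ge1:a(k)\le k/N\}$. Then $k_N\le N$, and minimality gives

$$a(k-1)\ge \frac{k_N}{2N},\qquad 1\le k\le k_N. \tag{1}$$

Define

$$H_N=\sum_{k=1}^{k_N}\big(k\,a(k-1)\big)^\kappa,\qquad H_N'=\max_{1\le k\le k_N}k\big(k\,a(k-1)\big)^\kappa,$$

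and

$$\bar N=N H_N^{-1/(\kappa+1)},\qquad \bar N'=N (H_N')^{-1/(\kappa+1)}. \tag{2}$$

We call $\bar N$ the *effective number of observations*. Summing the harmonic series shows that $H_N\le(1+\ln N)H_N'$.

### B. A Class of Target Regression Functions

*Assumption 2.2 (Compactness):* $X_1\in\mathcal B=[-1,1]^d$ and $|Y_1|\le1$.

Any known bounded range for $Y_1$ reduces to this one by an affine change.

*Assumption 2.3 (Spectral Smoothness):* For a known $C>0$ and some complex-valued $\tilde f$,

$$f^*(x)=f^*(0)+\int(e^{iw\cdot x}-1)\tilde f(w)\,dw\quad(x\in\mathcal B),\qquad \int\varpi(w)|\tilde f(w)|\,dw\le C,$$

where $\varpi(w)=\|w\|_1$ if $\|w\|_1\le1$ and $\varpi(w)=\|w\|_1^s$ otherwise.

For $s=1$ this is the condition of [2] and [18]. We impose nothing further on $P_X$ or on the errors $Y_i-f^*(X_i)$.

Enumerate the functions $\cos(k\cdot x)$ and $\sin(k\cdot x)$, $k\in\mathbb Z^d$, as $\psi_1,\psi_2,\dots$. If $\psi_n$ has frequency $k$, put $\omega_n=1+\|k\|_1$. For $R\ge1$, at most $KR^d$ indices satisfy $\omega_n\le R$. Define the *complexity* of a function on $\mathcal B$ by

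$$\|f\|_{(s)}=\inf\Big\{\sum_n\omega_n^s|c_n|:\ f=\sum_nc_n\psi_n\text{ on }\mathcal B\Big\},$$

and let $\mathcal F(C_*)=\{f:\|f\|_{(s)}\le C_*\}$. Weighted coefficient balls are compact in $\ell^1$. Hence the infimum is attained, and $\mathcal F(C_*)$ is convex and compact in the uniform norm. The product formulas for sines and cosines give

$$\sup_{\mathcal B}|f|\le\|f\|_{(s)},\qquad \|fg\|_{(s)}\le\|f\|_{(s)}\|g\|_{(s)}. \tag{3}$$

The following passage from Fourier integrals to series is standard; compare [22].

*Lemma 2.1:* Under Assumptions 2.2 and 2.3, $\|f^*\|_{(s)}\le1+K_0C$, where $K_0=K_0(d,s)$.

*Proof:* Fix a smooth $\zeta$ that equals one on $\mathcal B$ and is supported in $(-2,2)^d$. For $u\in[-1,1]^d$, the derivatives of $\zeta(x)(e^{iu\cdot x}-1)$ of any fixed order are $O(\|u\|_1)$. The Fourier coefficients of its $2\pi$-periodic extension therefore satisfy $\sum_k(1+\|k\|_1)^s|c_k|\le K\|u\|_1$.

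If $\|w\|_1>1$, write $w=k+u$ with $k\in\mathbb Z^d$ and shift the frequencies by $k$. In either case, $e^{iw\cdot x}-1$ has an expansion on $\mathcal B$ whose weighted coefficient sum is at most $K\varpi(w)$. Integrating against $\tilde f$ and taking real parts gives $\|f^*-f^*(0)\|_{(s)}\le KC$. Since $|f^*|\le1$ at some point of $\mathcal B$, we also have $|f^*(0)|\le1+KC$. $\square$

### C. The Estimator and Its Neural Network Form

Given $C_*\ge1$, let $\hat f_N\in\mathcal F(C_*)$ satisfy

$$\sum_{i=1}^N[Y_i-\hat f_N(X_i)]^2\le\min_{f\in\mathcal F(C_*)}\sum_{i=1}^N[Y_i-f(X_i)]^2+1. \tag{4}$$

Finite series with rational coefficients are dense in $\mathcal F(C_*)$, so a measurable choice exists. The profile does not appear in (4).

Now let $s\ge1$. Let $\phi$ be measurable, with $|\phi|\le1$, $\phi(-\infty)=0$, and $\phi(+\infty)=1$. The sampling argument of Maurey and Barron [2] converts $\hat f_N$ into a network, as follows.

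A nonconstant $\psi_n$ of frequency $k$ has the form $\Upsilon(u\cdot x)$, where $\|u\|_1=1$ and $|\Upsilon'|\le\|k\|_1$. On $\mathcal B$ it equals $\Upsilon(-1)+\int_{-1}^1\Upsilon'(y)1\{u\cdot x>y\}\,dy$. Consequently,

$$\hat f_N(x)=\gamma_0+\int1\{u\cdot x>y\}\,d\nu(u,y)$$

for a constant $\gamma_0$ and a signed measure $\nu$ of total variation at most $2C_*$.

Given $n$, choose $t$ so that $\int_{-2}^2|\phi(ty)-1\{y>0\}|\,dy\le n^{-1/2}$. Draw $n$ independent pairs $(u_j,y_j)$ from the normalization of $|\nu|$. Let $\gamma_j$ be the total variation of $\nu$ times the sign of $\nu$ at $(u_j,y_j)$, and set

$$\hat f_{N,n}(x)=\gamma_0+\frac1n\sum_{j=1}^n\gamma_j\,\phi\big(t(u_j\cdot x-y_j)\big).$$

If $\nu=0$, keep only $\gamma_0$. Given the data, at each $x$ the bias relative to $\hat f_N(x)$ is at most $C_*n^{-1/2}$ and the variance is at most $4C_*^2/n$. Thus, for every $P_X$,

$$E\|\hat f_{N,n}-\hat f_N\|^2\le5C_*^2/n. \tag{5}$$

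### D. Rates of Convergence

Let $\mathcal P(a)$ be the set of stationary laws satisfying Assumptions 2.1–2.3. Define the minimax risk

$$\mathcal R_N(a)=\inf_{\hat f}\sup_{\mathcal P(a)}E\|\hat f-f^*\|^2,$$

where the infimum is over all estimators, including those that use $a$.

**Theorem 2.1 (Rates of Convergence):** Take $C_*=1+K_0C$ in (4). There is a constant $\tilde K=\tilde K(d,s,C)$ such that, for every profile $a$ and every $N\ge1$,

$$\tilde K^{-1}(\bar N')^{-\theta}\ \le\ \mathcal R_N(a)\ \le\ \sup_{\mathcal P(a)}E\|\hat f_N-f^*\|^2\ \le\ \tilde K\bar N^{-\theta}. \tag{6}$$

Moreover, $\bar N^{-\theta}\le(1+\ln N)^{s/(d+s)}(\bar N')^{-\theta}$. If $s\ge1$, the upper bound also holds for the network $\hat f_{N,n}$ with $n=\lceil N^\theta\rceil$ hidden units.

**Proof:** The upper bound follows from Lemma 2.1 and Theorem 3.1 below. The network bound follows from (5) and $\bar N\le N$. The comparison of $\bar N$ with $\bar N'$ follows from (2). For the lower bound, maximize over $k$ in the next lemma. $\square$

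**Lemma 2.2 (A Lower Bound on the Risk):** There is $c=c(d,s,C)>0$ such that, for $1\le k\le k_N$,

$$\mathcal R_N(a)\ge c\,a(k-1)^{1-\theta}(k/N)^\theta.$$

**Proof:** We use Assouad's method [23]. Put $\varrho=a(k-1)$ and $n=N\varrho/k$. By (1), $n\ge1/2$. Let $R=\lceil n^{1/(2d+2s)}\rceil$, so that $R\le2n^{1/(2d+2s)}$, and let $\delta=c_1R^{-d-s}$. For signs $\varepsilon_u$, define

$$f_\varepsilon(x)=\delta\sum_{u\in\{1,\dots,R\}^d}\varepsilon_u\sin(\pi u\cdot x).$$

The Fourier transform of $\zeta f_\varepsilon$ has $\varpi$-weighted integral at most $K\delta R^{d+s}$. For a small enough $c_1=c_1(d,s,C)\le1/2$, each $f_\varepsilon$ therefore satisfies Assumption 2.3, and $|f_\varepsilon|\le1/2$.

Mark each integer independently with probability $\varrho/(4k)$. To each marked integer attach an independent pair $(X',Y')$, where $X'$ is uniform on $\mathcal B$ and $Y'\in\{-1,1\}$ has conditional mean $f_\varepsilon(X')$. Let $Z_i$ be the pair at the latest mark in $(i-k,i]$, and let $Z_i=(0,0)$ if there is no such mark. This process is stationary. Since $f_\varepsilon(0)=0$, its regression function is $f_\varepsilon$.

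Clearly $\alpha(j)=0$ for $j\ge k$. Except on an event of probability at most $\varrho/4$, there is no mark in $(-k,0]$. In that case $(Z_i)_{i\ge1}$ agrees with the process built from the positive marks alone, which is independent of $(Z_i)_{i\le0}$. Hence $\alpha(j)\le\varrho/4\le a(j)$ for $1\le j<k$, and the law belongs to $\mathcal P(a)$. Also, $P_X$ dominates the uniform law multiplied by $1-e^{-\varrho/4}\ge\varrho/8$.

The sample is a function of the marks and pairs at no more than $2N$ integers. The Kullback–Leibler divergence between sign variables with means $y$ and $y'$ is at most $(y-y')^2/(1-y'^2)$. If $\varepsilon$ and $\varepsilon'$ differ in one coordinate, the divergence between the two sample laws is thus at most

$$2N\cdot\frac{\varrho}{4k}\cdot\frac83\delta^2=\frac43n\delta^2\le\frac13.$$

By Pinsker's inequality, their total variation distance is below $1/2$. Under the uniform prior on $\varepsilon$, every estimate of a given sign then errs with probability at least $1/4$.

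The functions $\sin(\pi u\cdot x)$ are orthogonal under the uniform law, with squared norm $1/2$. By Bessel's inequality, the average risk is at least

$$\frac{\varrho}{8}\cdot\frac12\cdot\frac{R^d\delta^2}{4}\ge c\,\varrho\,n^{-\theta}.\qquad\square$$

**Corollary 2.1 (Exact Orders):** The estimator (4) attains each of the following rates.

a) If $\sum_k(k\,a(k))^{d/(2s)}<\infty$, then $\mathcal R_N(a)\asymp N^{-\theta}$. This covers $a(k)=O(\exp(-ck^\beta))$ for every $\beta>0$, and $a(k)=O(k^{-\lambda})$ for $\lambda>1+2s/d$. Conversely, $\mathcal R_N(a)=O(N^{-\theta})$ implies $a(k)=O(k^{-1-2s/d})$.

b) If $a(k)\asymp k^{-\lambda}$ with $0<\lambda<1+2s/d$, then $\mathcal R_N(a)\asymp N^{-\lambda/(\lambda+1)}$.

c) If $a(k)\asymp(\ln k)^{-\lambda}$ with $\lambda>0$, then $\mathcal R_N(a)\asymp(\ln N)^{-\lambda}$.

d) For $m_0$-dependent processes, that is, $a(k)=1\{k\le m_0\}$, we have $\mathcal R_N(a)\asymp((m_0+1)/N)^\theta$, uniformly in $0\le m_0<N$.

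**Proof:** In a), $H_N$ is bounded and $H_N'\ge1$. For the converse, (6) shows that $H_N'$ is bounded, and every $k$ with $a(k-1)>0$ satisfies $k\le k_N$ for large $N$.

In b) and c), there is $\lambda'<1+1/\kappa$ such that $a(k-1)=O((k_N/k)^{\lambda'}a(k_N))$ uniformly for $k\le k_N$. Therefore $H_N=O(k_N^{2\kappa+1}N^{-\kappa})$. By (1), $H_N'$ is at least of this order. Hence $\mathcal R_N(a)\asymp k_N/N$, which has the stated order.

In d), $k_N=m_0+1$ and $H_N\asymp H_N'=(m_0+1)^{\kappa+1}$. $\square$

### E. Discussion

*Remark 2.1:* For $s=1$, the comparison with [18, Theorem 2.1] is as follows.

| Dependence | Bound in [18] | Exact minimax order |
|---|---|---|
| $m_0$-dependent, $m_0$ fixed | $(\ln N/N)^{1/2}$ | $N^{-(d+2)/(2d+2)}$ |
| $\exp(-ck^\beta)$ | $(\ln N)^{1/2}N^{-\beta/(2\beta+2)}$ | $N^{-(d+2)/(2d+2)}$ |
| $k^{-\lambda}$, $\lambda>1+2/d$ | not covered | $N^{-(d+2)/(2d+2)}$ |
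| $k^{-\lambda}$, $\lambda<1+2/d$ | not covered | $N^{-\lambda/(\lambda+1)}$ |

In particular, the nonsummable rate $\alpha(k)=O(1/k)$ already gives risk $O(N^{-1/2})$ in every dimension.

*Remark 2.2:* Remark 2.3 of [18] raises the possibility of faster rates when $s>1$, and notes that kernel estimators tolerate algebraic mixing. Theorem 2.1 provides both features. It does so for the estimator (4); we make no claim about the penalized estimator of [18].

*Remark 2.3:* At the critical rate $a(k)\asymp k^{-1-2s/d}$, we only locate the order of the minimax risk between $N^{-\theta}$ and $N^{-\theta}(\ln N)^{s/(d+s)}$. The estimator uses $s$ and $C$. We have not tracked the dependence of the constants on $d$, so all comparisons above are for fixed $d$.

## III. CONSTRAINED COMPLEXITY ESTIMATION FRAMEWORK

Throughout this section, Assumptions 2.1 and 2.2 hold and $N$ is fixed. Assumption 2.3 is not needed.

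### A. An Oracle Inequality

For a bounded measurable $h$, write

$$S(h)=\sum_{i=1}^N[h(Z_i)-Eh(Z_1)].$$

**Theorem 3.1:** For every $C_*\ge1$, the estimator (4) satisfies

$$E\|\hat f_N-f^*\|^2\le\min_{f\in\mathcal F(C_*)}\|f-f^*\|^2+KC_*^2\bar N^{-\theta}.$$

We deduce this from the following uniform bound, proved in Sections III-B to III-D.

**Theorem 3.2:** Let $\xi(x,y)$ be measurable with $|\xi|\le1$. There are nonnegative random variables $\Delta_1,\Delta_2$ with

$$E\Delta_1\le KN\bar N^{-\theta},\qquad E\Delta_2^2\le KN^2\bar N^{-\theta},$$

such that, almost surely, every $g=g(x)$ of finite complexity satisfies

$$|S(\xi g)|\le\Delta_1\|g\|_{(s)}+\Delta_2\|g\|.$$

*Proof of Theorem 3.1:* Let $\bar f$ attain the minimum. Put $g=\hat f_N-\bar f$ and $\mathcal E=\|\hat f_N-f^*\|^2-\|\bar f-f^*\|^2$. Convexity gives $\|g\|^2\le\mathcal E$.

The difference of the two squared losses is $g^2-4C_*\xi g$, where $\xi=(y-\bar f(x))/(2C_*)$ is nonrandom and bounded by one. Its integral under the law of $Z_1$ is $\mathcal E$. By (4),

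$$N\mathcal E\le1+|S(g^2)|+4C_*|S(\xi g)|.$$

By (3), $\|g\|_{(s)}\le2C_*$, $\|g^2\|_{(s)}\le4C_*^2$, and $\|g^2\|\le2C_*\|g\|$. Apply Theorem 3.2 with the multipliers $1$ and $\xi$, and add the corresponding random variables. This gives

$$N\mathcal E\le1+12C_*^2\Delta_1+6C_*\Delta_2\sqrt{\mathcal E}\le1+12C_*^2\Delta_1+\frac{N\mathcal E}2+\frac{18C_*^2\Delta_2^2}{N}.$$

Take expectations and use $1/N\le\bar N^{-\theta}$. $\square$

### B. Blocks and a Variance Measure

Set

$$T=\max\{k_N,\lceil N\bar N^{-\theta}\rceil\},\qquad v=T^2/N,\qquad p=2+4s/d.$$

*Lemma 3.1:* We have $T\le N$, $T\le KN\bar N^{-\theta}$, and $\alpha(T)\le T/N$. Furthermore,

$$\sum_{k=1}^T\big(k\,a(k-1)\big)^\kappa\le2Tv^\kappa, \tag{7}$$

$$a(k-1)\le K\,\frac TN\Big(\frac Tk\Big)^{1+1/\kappa},\qquad1\le k\le T. \tag{8}$$

*Proof:* By (2), $(N\bar N^{-\theta})^{2\kappa+1}=N^\kappa H_N$. This number lies in $[1,N^{2\kappa+1}]$, and by (1) it is at least $k_N^{2\kappa+1}/K$. The first two claims follow. The third holds because $a(T)\le a(k_N)\le T/N$.

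In (7), the terms with $k\le k_N$ sum to $H_N\le Tv^\kappa$, and each remaining term is at most $v^\kappa$. By monotonicity, the first $k$ terms sum to at least $a(k-1)^\kappa k^{\kappa+1}/(\kappa+1)$. This gives (8). $\square$

Let $m$ be the largest power of two not exceeding $N/T$. The blocks

$$I_l=((l-1)T,lT]\cap\{1,\dots,N\},\qquad 1\le l\le2m,$$

cover the sample; some may be empty. Put

$$W_l(h)=\sum_{i\in I_l}[h(Z_i)-Eh(Z_1)],\qquad \sigma_r(h)=\max_l\|W_l(h)\|_r. \tag{9}$$

The next lemma provides a weight $D(x)$ that bounds the inflation of variance caused by dependence at the point $x$. Below, $\|\cdot\|_\infty$ is the essential supremum under $P_X$, and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$.

*Lemma 3.2:* There is a bounded function $D\ge1$ on $\mathcal B$ such that $d\mu=D\,dP_X$ has the following properties.

a) For every bounded $g$ and every real $r\ge p$,

$$\sigma_2(\xi g)^2\le26T\|g\|_\mu^2, \tag{10}$$

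$$m^{1/r}\sigma_r(\xi g)\le K_r\Big(m^{-s/(d+2s)}\sqrt N\|g\|_\mu+T\|g\|_\infty\Big), \tag{11}$$

where $K_r$ depends only on $r,d,s$.

b) $\mu(\mathcal B)\le Kv\,m^{2s/(d+2s)}$.

c) There are numbers $\beta_j\ge0$, $j\ge0$, with

$$\beta_j\ge\sqrt2\,\beta_{j+1},\qquad \mu\{D>\beta_j\}\le2v4^{sj},\qquad \sum_j2^{jd}\beta_j\le KT.$$

*Proof:* For $1\le k<T$, apply Theorem 4.1a) to $(Z_0,Z_k)$ with the bound $a(k)$. Let $b_k(x)$ be the conditional mean of the resulting weight given $X_0=x$, and let $b_0=1$. Then $0\le b_k\le1$ and $\int b_k\,dP_X\le a(k)$. Put $D=\sum_{k=0}^{T-1}b_k$.

a) For $h=\xi g$, Theorem 4.1a) gives

$$\sum_{i,i'\in I_l}|\operatorname{Cov}(h(Z_i),h(Z_{i'}))|\le26T\|g\|_\mu^2,$$

which proves (10). Since $r>2+1/\kappa$, (8) yields $N\sum_{k\le T}k^{r-2}a(k-1)\le K_rT^r$. By Lemma A2,

$$m^{1/r}\sigma_r(h)\le K_r\big(m^{1/r}\sqrt T\|g\|_\mu+T\|g\|_\infty\big).$$

Now use $T\le N/m$ and $1/2-1/r\ge1/2-1/p=s/(d+2s)$.

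b) For $A>0$ we have $\sum_{k\ge1}\min\{1,Ak^{-1-1/\kappa}\}\le(1+\kappa)A^{\kappa/(\kappa+1)}$. With (8), this gives

$$\mu(\mathcal B)\le KT(T/N)^{\kappa/(\kappa+1)}=Kv(N/T)^{2s/(d+2s)}.$$

c) For integers $n\ge0$, let $\tau(n)=\sum_{n\le k<T}a(k)$. On $\{D>2n\}$ we have $D\le2\sum_{n\le k<T}b_k$. Hence $\mu\{D>2n\}\le2\tau(n)$.

Put $z_i=2^ia(2^i-1)$ if $2^i\le T$, and $z_i=0$ otherwise. If $2^i\le n+1<2^{i+1}$, then

$$\tau(n)\le\sum_{i'\ge i}z_{i'}\le K\max_{i'\ge i}2^{(i'-i)/(2\kappa)}z_{i'}.$$

It follows that

$$\sum_n\tau(n)^\kappa\le K\sum_i2^i\sum_{i'\ge i}2^{(i'-i)/2}z_{i'}^\kappa\le K\sum_i2^iz_i^\kappa\le KTv^\kappa.$$

The last step compares $2^iz_i^\kappa$ with the terms $2^{i-1}<k\le2^i$ of (7).

Let $n_j$ be the number of $n\ge0$ with $\tau(n)>v4^{sj}$. Since $\tau$ is nonincreasing, $\tau(n_j)\le v4^{sj}$. Exchanging the order of summation gives

$$\sum_j2^{jd}n_j\le2\sum_n(\tau(n)/v)^\kappa\le KT.$$

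The numbers $\beta_j=2\sum_{i\ge j}2^{(i-j)/2}n_i$ have the three required properties. $\square$

Fix

$$c_0=\min\{s/4,\ s^2/d,\ d/2\},\qquad \eta=c_0/(2d),$$

and an even integer $q\ge\max\{4,\ p,\ 4d/(s\eta)\}$. Let $\tilde S$ be the trimmed version of $S$ constructed in Theorem 4.2. That theorem, (10), and (11) give

$$\|\tilde S(\xi g)\|_q\le K\big(\sqrt N\|g\|_\mu+T\|g\|_\infty\big). \tag{12}$$

We will repeatedly use the identity $\sqrt{Nv}=T$.

### C. A Bound at One Resolution

Let $n_*$ be the dimension of the space of polynomials on $\mathbb R^d$ of degree less than $\lceil s\rceil$. Let $J\ge0$ be the largest integer with $2^{J(d+2s)}\le m$. By Lemma 3.2b), we may fix $K_1=K_1(d,s)$ such that

$$\mu(\mathcal B)\le K_1v4^{sJ},\qquad K_1\ge(2+2n_*)4^s. \tag{13}$$

*Lemma 3.3:* Let $R\ge1$ satisfy $R^{d+2s}\le m$, and let $B\subset\mathcal B$ satisfy $\mu(B)\le K_1vR^{2s}$. There are a set $A\subset B$ and nonnegative random variables $\Delta',\Delta''$ with

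$$\mu(B\setminus A)\le2n_*vR^{2s},\qquad E\Delta'\le KR^{-s\eta/2},\qquad E(\Delta'')^2\le KR^d,$$

such that every $g=\sum c_n\psi_n$ with $\sum\omega_n^s|c_n|<\infty$ satisfies

$$|\tilde S(\xi g1_A)|\le T\sum_n\omega_n^s|c_n|\Big[\Delta'+6\Big(\frac R{\omega_n}\Big)^{s/2}1\{\omega_n>R\}\Big]+\sqrt N\,\Delta''\|g1_B\|_\mu. \tag{14}$$

*Proof:* We project $g$ on piecewise polynomials at a resolution slightly finer than $1/R$. Moments control the residual, and Gaussian comparison controls the projection.

*Step 1: The set $A$.* Partition $\mathcal B$ into $L^d$ congruent cells, where $L=\lceil R^{1+\eta}\rceil$. In $L^2(\mu|_B)$, consider the piecewise polynomials of degree less than $\lceil s\rceil$. Choose an orthonormal basis $\varphi_1,\dots,\varphi_M$ of this space, each member being a polynomial on one cell and zero elsewhere. Each cell carries at most $n_*$ members. Define

$$\pi(g)=\Big(\int_Bg\varphi_i\,d\mu\Big)_{i\le M},\qquad \Pi g=\sum_i\pi_i(g)\varphi_i,\qquad \mathcal K=\sum_i\varphi_i^2.$$

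Let $Q(x)$ be the cell containing $x$, and let $A$ consist of the $x\in B$ for which

$$\mathcal K(x)\Big[\frac{\mu(B\cap Q(x))}{K_1}+\frac{vR^{2s}}{L^d}\Big]\le1. \tag{15}$$

The left side has $\mu$-integral at most $2n_*vR^{2s}$ over $B$. Markov's inequality gives the bound on $\mu(B\setminus A)$.

*Step 2: The residual.* By Cauchy–Schwarz and (15), $|\Pi g(x)|\le\sqrt{K_1}\sup_{Q(x)}|g|$ for $x\in A$. On each cell, $\psi_n$ is within $K\min\{1,\omega_n/L\}^s$ of a polynomial of degree less than $\lceil s\rceil$: use a Taylor polynomial if $\omega_n\le L$, and zero otherwise. The projection reproduces such piecewise polynomials $P_X$-almost everywhere on $B$, because $D\ge1$. Hence

$$e_n=\omega_n^{-s}(\psi_n-\Pi\psi_n)1_A\qquad\text{satisfies}\qquad\|e_n\|_\infty\le K\max\{L,\omega_n\}^{-s}.$$

Since $\sqrt{N\mu(A)}\le KTR^s$, (12) gives $\|\tilde S(\xi e_n)\|_q\le KTR^s\max\{L,\omega_n\}^{-s}$. Put $\Delta'=T^{-1}\sup_n|\tilde S(\xi e_n)|$. By the choice of $q$,

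$$E\Delta'\le KR^s\Big(\sum_n\max\{L,\omega_n\}^{-sq}\Big)^{1/q}\le KR^sL^{d/q-s}\le KR^{-s\eta/2}.$$

The contribution of $g-\Pi g$ to the left side of (14) is at most $T\Delta'\sum\omega_n^s|c_n|$.

*Step 3: The projection.* Put $h=(26N)^{-1/2}\xi1_A(\varphi_1,\dots,\varphi_M)$. Then

$$\tilde S(\xi1_A\Pi g)=\sqrt{26N}\,\langle\tilde S(h),\pi(g)\rangle.$$

Let $F\subset\mathbb R^M$ be the orthogonal complement of $\{\pi(\psi_n):\omega_n\le R\}$. Define

$$\mathcal C=\big\{y\in F:\ |\langle y,\pi(\psi_n)\rangle|\le\sqrt v\,(R\omega_n)^{s/2}\text{ whenever }\omega_n>R\big\},$$

and let $\Phi(y)$ be the distance from $y$ to $\mathcal C$. The function $\Phi$ is convex and 1-Lipschitz, and $\Phi(0)=0$.

Decompose $\tilde S(h)$ into its nearest point in $\mathcal C$ and a remainder, and use $|\pi(g)|\le\|g1_B\|_\mu$. Together with Step 2, this proves (14) with $\Delta''=6\Phi(\tilde S(h))$. It remains to bound the second moment of $\Delta''$.

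*Step 4: The Gaussian case.* Let $G$ be standard Gaussian in $\mathbb R^M$, and let $G_F$ be its projection on $F$. We bound the Gaussian measure of $\mathcal C$ by Šidák's inequality, a device used by Gluskin [11]. Since $|\pi(\psi_n)|\le\sqrt{K_1v}R^s$, Lemma A4a) gives

$$-\ln P(3G_F\in\mathcal C)\le K\sum_{\omega_n>R}\exp\Big[-\frac{(\omega_n/R)^s}{18K_1}\Big]\le KR^d.$$

By Lemma A4b), the same probability is at most $\exp[-(E\Phi(3G_F))^2/18]$. Thus $E\Phi(3G_F)\le KR^{d/2}$. The codimension of $F$ is at most $KR^d$, so

$$E\Phi(3G)\le E\Phi(3G_F)+3E|G-G_F|\le KR^{d/2}. \tag{16}$$

*Step 5: Transfer to the sample.* For $\varepsilon\in\{-1,1\}^M$, write $\langle\varepsilon,h\rangle=\xi g_\varepsilon$, where $g_\varepsilon=(26N)^{-1/2}1_A\sum_i\varepsilon_i\varphi_i$. Orthonormality and (15) give

$$\sqrt N\|g_\varepsilon\|_\mu\le KL^{d/2},\qquad T\|g_\varepsilon\|_\infty\le KL^{d/2}R^{-s}.$$

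As $m\ge R^{d+2s}$, (11) gives $m^{1/r}\sigma_r(\xi g_\varepsilon)\le KL^{d/2}R^{-s}$ for $r=p$ and $r=q$.

For $r\ge2$ and $y\in\mathbb R^M$, we have $|y|^r\le2^{-M}\sum_\varepsilon|\langle\varepsilon,y\rangle|^r$. This yields the three bounds

$$mE|W_l(h)|^p\le K(L^{d/2}R^{-s})^p,\quad E|\tilde S(h)|^4\le KL^{2d},\quad E|S(h)-\tilde S(h)|\le KL^{d/2}R^{-s}. \tag{17}$$

The second uses (12). The third uses Theorem 4.2b) for the family $2^{-M/q}\xi g_\varepsilon$.

By (10), $E\langle u,W_l(h)\rangle^2\le|u|^2/m$ for all $u$. Thus Theorem 4.3 applies. Take $\epsilon=R^{-s/4}/4$ there. By (17) and $\eta\le s/(2d)$, its parameter $\Lambda$ satisfies

$$\Lambda^2\le K\epsilon^{2-p}L^{d+2s}R^{-2s-4s^2/d}\le KL^dR^{2s\eta-3s^2/d}\le KL^dR^{-2s^2/d}.$$

Apply that theorem to the convex 1-Lipschitz function $\Phi_1=(\Phi-E\Phi(3G))_+$. By Lemma A4b), $E\Phi_1(3G)\le3$. With (17), the variable $V=\Phi_1(\tilde S(h))$ therefore satisfies

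$$EV\le K\big(1+\epsilon\sqrt M+\Lambda+L^{d/2}R^{-s}\big)\le KL^{d/2}R^{-c_0},\qquad EV^4\le KL^{2d}.$$

Hölder's inequality and $d\eta=c_0/2$ now give

$$EV^2\le(EV)^{2/3}(EV^4)^{1/3}\le KL^dR^{-2c_0/3}\le KR^d.$$

Combining this with (16) proves $E(\Delta'')^2\le KR^d$. $\square$

### D. Proof of Theorem 3.2

We partition $\mathcal B$ so that points with large $D$ are treated at coarse resolution. Start with $B_J=\mathcal B$. For $j=J,\dots,1$, apply Lemma 3.3 with $R=2^j$ and $B=B_j\cap\{D\le\beta_j\}$. Denote its output by $A_j,\Delta_j',\Delta_j''$, and put $B_{j-1}=B_j\setminus A_j$. By Lemma 3.2c) and (13),

$$\mu(B_{j-1})\le(2+2n_*)v4^{sj}\le K_1v4^{s(j-1)}.$$

Thus the hypothesis of Lemma 3.3 holds at every step. The sets $A_1,\dots,A_J,B_0$ partition $\mathcal B$.

We sum (14) over $j$. For each $n$, $\sum_{j:2^j<\omega_n}(2^j/\omega_n)^{s/2}\le K$. Also, $\sum_jE\Delta_j'\le K$. For the last term of (14), indices with $\beta_j=0$ contribute nothing, and Cauchy–Schwarz gives

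$$\sum_j\Delta_j''\|g1\{D\le\beta_j\}\|_\mu\le\Big(\sum_j\beta_j(\Delta_j'')^2\Big)^{1/2}\Big(\int g^2\sum_{j:\beta_j\ge D}\frac D{\beta_j}\,dP_X\Big)^{1/2}.$$

The inner sum is at most $4$, because $\beta_j\ge\sqrt2\beta_{j+1}$. We may therefore take

$$\Delta_2=2\sqrt N\Big(\sum_j\beta_j(\Delta_j'')^2\Big)^{1/2},\qquad E\Delta_2^2\le KN\sum_j2^{jd}\beta_j\le KNT.$$

Two terms remain: the set $B_0$ and the trimming error. Since $\mu(B_0)\le K_1v$ and $\sum_n\omega_n^{-sq}<\infty$, (12) gives

$$E\sup_n\omega_n^{-s}|\tilde S(\xi\psi_n1_{B_0})|\le KT.$$

By (11) and Lemma 3.2b), $m^{1/q}\sigma_q(\xi\psi_n)\le KT$. Theorem 4.2b) then gives

$$E\sup_n\omega_n^{-s}|S(\xi\psi_n)-\tilde S(\xi\psi_n)|\le KT.$$

Let $\Delta_1$ be the sum of these two suprema and $T(K+\sum_j\Delta_j')$. Then $E\Delta_1\le KT$, and

$$|S(\xi g)|\le\Delta_1\sum_n\omega_n^s|c_n|+\Delta_2\|g\|.$$

Minimize over the expansions of $g$, and recall that $T\le KN\bar N^{-\theta}$. $\square$

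## IV. INEQUALITIES FOR STRONGLY MIXING PROCESSES

The results of this section do not use the regression model. For Hilbert-space-valued variables, write $\operatorname{cov}(U,V)=E\langle U,V\rangle-\langle EU,EV\rangle$.

Part a) of the first theorem is a strong mixing version of the inequality of Delyon and Viennet [24] for absolutely regular variables. Its proof combines a quantile covariance bound of the type in [17] with the minimax argument behind Grothendieck–Pietsch factorization [10]. Part b) is a quantitative form of Bradley's observation [4] that strong mixing implies $\rho$-mixing outside small sets.

**Theorem 4.1 (Covariance Weights):** Let $0\le\alpha\le1$, and let $V$ be a random vector with law $\nu$.

a) Suppose that $U$ also has law $\nu$ and that $\alpha(\sigma(U),\sigma(V))\le\alpha$. There is a function $0\le b\le1$ with $\int b\,d\nu\le\alpha$ such that every bounded real $h$ satisfies

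$$|\operatorname{Cov}(h(U),h(V))|\le13\int bh^2\,d\nu.$$

b) Suppose that $\alpha(\mathcal A,\sigma(V))\le\alpha$, and let $0<\rho\le1$. There is a $\sigma(V)$-measurable $\chi\in\{0,1\}$ with $P(\chi=0)\le\alpha/\rho^2$ such that every $F\in L^2(\sigma(V))$ satisfies

$$\|E[\chi F\mid\mathcal A]-E[\chi F]\|_2\le4\rho\|F\|_2.$$

*Proof:* a) The set $\mathcal W=\{b:0\le b\le1,\ \int b\,d\nu\le\alpha\}$ is convex and weakly compact in $L^2(\nu)$. For a bounded $h=(h_1,\dots,h_n)$, consider the continuous affine function

$$b\longmapsto13\int b|h|^2\,d\nu-\sum_i|\operatorname{Cov}(h_i(U),h_i(V))|. \tag{18}$$

Concatenating and scaling the vectors $h$ shows that these functions form a convex cone. By Lemma A3, it suffices to show that each is nonnegative somewhere on $\mathcal W$.

Choose $t\ge0$ with $\nu(|h|>t)\le\alpha\le\nu(|h|\ge t)$. Choose $b\in\mathcal W$ with integral $\alpha$, equal to one on $\{|h|>t\}$ and to zero on $\{|h|<t\}$. Put $h'=h1\{|h|\le t\}$, $h''=h-h'$, and $I=\int b|h|^2\,d\nu$. Then

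$$I\ge\alpha t^2,\qquad I\ge\int|h''|^2\,d\nu\ge t\int|h''|\,d\nu.$$

The sum in (18) equals $\operatorname{cov}(h(U),Oh(V))$ for a diagonal matrix $O$ of signs. Expand it using $h=h'+h''$. By Lemma A1, the term containing $h'$ twice is at most $8I$. Each mixed term is at most $2I$, and the remaining term is at most $I$. The total is at most $13I$.

b) On an extension of the space, let $U$ be a conditionally independent copy of $V$ given $\mathcal A$. For Borel sets $B,B'$,

$$\operatorname{Cov}(1_B(U),1_{B'}(V))=\operatorname{Cov}(P(V\in B\mid\mathcal A),1_{B'}(V)).$$

Writing the conditional probability as the integral of the indicators of its level sets bounds this by $\alpha$ in absolute value. Part a) therefore gives $\operatorname{Var}E[h(V)\mid\mathcal A]\le13\int bh^2\,d\nu$. Take $\chi=1\{b(V)\le\rho^2\}$, apply Markov's inequality, and extend from bounded $F$ to $L^2$ by density. $\square$

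For the next two theorems, let $1\le T\le N$ be any integers with $\alpha(T)\le T/N$. Define $m$, $W_l$, and $\sigma_r$ as in (9). In particular, $\alpha(T)\le1/m$.

High moments of $S(h)$ can be dominated by rare, long stretches of dependence. The next theorem removes them by a trimming that is the same for all $h$. The dyadic induction follows the classical method for $\rho$-mixing sequences; see Shao [20].

**Theorem 4.2 (Rosenthal Inequality after Trimming):** There is a random finite signed measure $\tilde S$ such that the following hold for every even $q\ge2$, with $K_q$ depending only on $q$.

a) For every bounded $h$,

$$\|\tilde S(h)\|_q\le K_q\big(m^{1/2}\sigma_2(h)+m^{1/q}\sigma_q(h)\big).$$

b) For every countable family of bounded functions $h_n$,

$$E\Big(\sum_n|S(h_n)-\tilde S(h_n)|^q\Big)^{1/q}\le K_q\,m^{1/q}\Big(\sum_n\sigma_q(h_n)^q\Big)^{1/q}.$$

*Proof:* We treat the odd and even blocks separately and add the results. Place the $m$ blocks of one parity, in order, at the leaves of a binary tree. A node at level $i$ contains $2^i$ blocks. The observations in two sibling nodes are at least $T$ time units apart.

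For each right child at level $i$, apply Theorem 4.1b) to its observations. Take $\rho=2^{-i/4}$, and let $\mathcal A$ be generated by its left sibling. The resulting indicator satisfies

$$P(\chi=0)\le\delta_i:=2^{i/2}/m\le2^{-i/2}.$$

Assign $W_l(h)$ to the leaf $I_l$. If the left and right children of a node carry $V'$ and $V''$, assign to the node

$$V=V'+\chi V''-E[\chi V''].$$

Each $V$ is centered, depends only on the observations in its node, and is the integral of $h$ against a random finite signed measure. Let $\tilde S(h)$ be the sum of the values at the two roots.

a) Let $u_{q,i}$ be the maximum of $EV^q$ over level $i$. The operator $F\mapsto E[\chi F\mid\mathcal A]-E[\chi F]$ has norm at most $4\cdot2^{-i/4}$ on $L^2$, and at most $2$ on $L^1$ and $L^\infty$. By Riesz–Thorin interpolation, its norm on $L^r$ is at most $4\cdot2^{-i/(2q)}$ for $q/(q-1)\le r\le q$. Hölder's inequality gives, for $1\le j\le q-1$,

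$$|\operatorname{Cov}((V')^{q-j},\chi(V'')^j)|\le4\cdot2^{-i/(2q)}u_{q,i}.$$

Next consider the absolute value of $E(V')^{q-j}\,E[\chi(V'')^j]$.

- For $j=q-1$, it is zero.
- For $j=1$, it is at most $\delta_i^{1/2}u_{q,i}$, since $|E\chi V''|=|E(1-\chi)V''|\le\delta_i^{1/2}u_{q,i}^{1/q}$.
- For $2\le j\le q-2$, it is at most $u_{2,i}u_{q-2,i}$, by log-convexity of moments.

Subtracting $E\chi V''$ changes the $q$th moment by at most $K_q\delta_i^{1/2}u_{q,i}$. The binomial expansion therefore gives

$$u_{q,i+1}\le2\big(1+K_q2^{-i/(2q)}\big)u_{q,i}+K_qu_{2,i}u_{q-2,i}, \tag{19}$$

where the last term is absent for $q=2$.

Put $\lambda_{q,i}=\max\{2^{i/2}\sigma_2,2^{i/q}\sigma_q\}$. We claim that

$$u_{q,i}\le K_q\lambda_{q,i}^q. \tag{20}$$

The product over $i$ of the factors $1+K_q2^{-i/(2q)}$ converges, so (20) holds for $q=2$. Let $q\ge4$, and assume it for $q-2$. For $i'\le i$, the definition and log-convexity give

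$$\lambda_{q-2,i'}^{q-2}\le2^{i'-i}\lambda_{q-2,i}^{q-2}\le2^{i'-i}\lambda_{q,i}^{q-2}.$$

Iterating (19), we obtain

$$2^{-i}u_{q,i}\le K_q\Big(\sigma_q^q+\sigma_2^2\sum_{i'<i}\lambda_{q-2,i'}^{q-2}\Big)\le K_q2^{-i}\lambda_{q,i}^q.$$

This proves (20). At the roots it gives a).

b) By telescoping, $S-\tilde S$ is the sum of $(1-\chi)V''-E[(1-\chi)V'']$ over all right children. At level $i$, (20) gives $\|V''(h_n)\|_q\le K_q2^{i/2}\sigma_q(h_n)$. By Hölder's inequality, the expected $\ell^q$ norm of one such summand is at most

$$K_q\delta_i^{1-1/q}2^{i/2}\Big(\sum_n\sigma_q(h_n)^q\Big)^{1/q}.$$

The two trees have $m2^{-i}$ right children at level $i$, and

$$\sum_im2^{-i}\delta_i^{1-1/q}2^{i/2}=m^{1/q}\sum_i2^{-i/(2q)}\le K_qm^{1/q}.\qquad\square$$

The last theorem uses Lindeberg's replacement method. After Gaussian smoothing, each increment becomes an inner product in a Hilbert space, to which Grothendieck's inequality applies.

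**Theorem 4.3 (Gaussian Comparison):** Let $h$ be bounded with values in $\mathbb R^M$, and write $W_l=W_l(h)$. Suppose that $E\langle u,W_l\rangle^2\le|u|^2/m$ for all $u$ and $l$. For $0<\epsilon\le1/4$, put

$$\Lambda^2=m\max_lE\big[|W_l|^21\{|W_l|>\epsilon\}\big].$$

Then every convex 1-Lipschitz $\Phi:\mathbb R^M\to\mathbb R$ satisfies

$$E\Phi(S(h))\le E\Phi(3G)+K(1+\epsilon\sqrt M+\Lambda),$$

where $G$ is standard Gaussian and $K$ is an absolute constant.

*Proof:* Renumber the blocks of one parity as $W_1,\dots,W_m$. It suffices to prove

$$E\Phi\Big(\sum_{l\le m}W_l\Big)\le E\Phi(3G/2)+K(1+\epsilon\sqrt M+\Lambda). \tag{21}$$

Indeed, we may then apply (21) to $\Phi(2\,\cdot)/2$ for each parity and use convexity. Let $W_l'$ be the centered version of $W_l1\{|W_l|\le\epsilon\}$, and let $W_l''=W_l-W_l'$.

*Step 1: Large increments.* The $W_l''$ are centered, and $E|W_l''|^2\le\Lambda^2/m$. They vanish if $\Lambda=0$. Otherwise, $\Upsilon(x)=(\Lambda^2+|x|^2)^{1/2}$ has gradient of norm at most one and Hessian at most $I/\Lambda$. With $A=\sum_{j<l}W_j''$, we have

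$$E\Upsilon(A+W_l'')-E\Upsilon(A)\le\operatorname{cov}(\nabla\Upsilon(A),W_l'')+\frac{\Lambda}{2m}.$$

Split $W_l''$ according to whether $|W_l''|\le\Lambda$. By Lemma A1, the bounded part contributes at most $8\Lambda/m$ to the covariance. The other part contributes at most $2E|W_l''|^2/\Lambda\le2\Lambda/m$. Summing over $l$ gives

$$E\Big|\sum_lW_l''\Big|\le12\Lambda. \tag{22}$$

*Step 2: Smoothing and decoupling.* Let $\Psi(x)=E\Phi(x+G)$. By Jensen's inequality, $\Psi\ge\Phi$. In $L^2$ of the standard Gaussian measure, define

$$U_x(z)=\Phi(x+z)-\Psi(x),\qquad V_y(z)=\exp(\langle z,y\rangle-|y|^2/2).$$

The Gaussian shift formula and Lemma A4b) give

$$\Psi(x+y)=\Psi(x)+\langle U_x,V_y\rangle,\qquad|U_x|\le1,\qquad\langle V_y,V_{y'}\rangle=e^{\langle y,y'\rangle}. \tag{23}$$

Let $\Sigma_l$ be the covariance matrix of $W_l'$. Then $\Sigma_l\preceq I/m$, $\operatorname{tr}\Sigma_l\le\epsilon^2$, and $|W_l'|\le2\epsilon$. Take independent $\Gamma_l\sim N(0,\Sigma_l)$, independent of the data, and put $A_l=\sum_{j<l}W_j'+\sum_{j>l}\Gamma_j$. Apply Lemma A1 to $U_{A_l}$ and $V_{W_l'}$, conditionally on the Gaussian vectors. By (23),

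$$E\Psi(A_l+W_l')-E\Psi(A_l+\Gamma_l)\le\frac Km+|EV_{W_l'}-EV_{\Gamma_l}|. \tag{24}$$

*Step 3: Matching moments.* Drop the index $l$, and let a star denote an independent copy. Put

$$t=\operatorname{tr}\Sigma^2=E\langle W',W'_*\rangle^2\le\min\{M/m^2,\epsilon^4\}.$$

Expanding the exponential in (23) gives

$$|EV_{W'}-EV_\Gamma|^2=\sum_{n\ge0}\frac{|E(W')^{\otimes n}-E\Gamma^{\otimes n}|^2}{n!}\le2\sum_{n\ge3}\frac{E\langle W',W'_*\rangle^n+E\langle\Gamma,\Gamma_*\rangle^n}{n!},$$

because the moments of order at most two agree.

Since $|\langle W',W'_*\rangle|\le4\epsilon^2\le1$, the series in $W'$ is at most $4\epsilon^2t$. The Gaussian series equals

$$\det(I-\Sigma^2)^{-1/2}-1-t/2\le(1-t)^{-1/2}-1-t/2\le t^2.$$

The last term of (24) is therefore at most $K\epsilon\sqrt M/m$. Summing (24) over $l$ yields

$$E\Phi\Big(\sum_lW_l'\Big)\le E\Phi\Big(G+\sum_l\Gamma_l\Big)+K(1+\epsilon\sqrt M).$$

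The Gaussian vector on the right has covariance at most $2I$. By Jensen's inequality, the expectation on the right is at most $E\Phi(3G/2)$. Adding (22) proves (21). $\square$

## APPENDIX

The following known results are used above.

*Lemma A1 (Dehling [9]):* Let $U,V$ take values in a real separable Hilbert space, with $|U|\le u$ and $|V|\le u'$. Then

$$|\operatorname{cov}(U,V)|\le8uu'\,\alpha(\sigma(U),\sigma(V)).$$

For finitely valued variables, this follows from the scalar covariance bound, whose constant is $4$, and from Grothendieck's inequality, whose real constant is less than $2$. The general case follows by approximation.

*Lemma A2 (Rio [19, Theorem 6.3], bounded case):* Let $(V_i)$ be real, centered, and stationary, with $|V_i|\le u$ almost surely and with strong mixing coefficients bounded by a profile $a$. For every real $r>2$, there is a constant $K_r$, depending only on $r$, such that

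$$E\Big|\sum_{i=1}^nV_i\Big|^r\le K_r\Big[\Big(\sum_{i,j\le n}|\operatorname{Cov}(V_i,V_j)|\Big)^{r/2}+nu^r\sum_{k=1}^nk^{r-2}a(k-1)\Big].$$

*Lemma A3 (Ky Fan; see [10]):* Let $\mathcal W$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal M$ be a convex family of continuous affine functions on $\mathcal W$. If each member of $\mathcal M$ is nonnegative at some point, then there is a point at which all members are nonnegative.

*Lemma A4 (Gaussian Inequalities):*

a) (Šidák [21]) For countably many centered, jointly Gaussian variables $G_n$ and numbers $t_n>0$,

$$P(|G_n|\le t_n\text{ for all }n)\ge\prod_nP(|G_n|\le t_n).$$

b) (See [14]) If $G$ is standard Gaussian in a Euclidean space and $\Phi$ is $u$-Lipschitz, then $\operatorname{Var}\Phi(G)\le u^2$ and

$$P(\Phi(G)\le E\Phi(G)-t)\le e^{-t^2/(2u^2)},\qquad t\ge0.$$

## REFERENCES

[1] D. W. K. Andrews and D. Pollard, "An introduction to functional central limit theorems for dependent stochastic processes," *Int. Statist. Rev.*, vol. 62, pp. 119–132, 1994.

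[2] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inform. Theory*, vol. 39, pp. 930–945, 1993.

[3] A. R. Barron, "Approximation and estimation bounds for artificial neural networks," *Machine Learning*, vol. 14, pp. 115–133, 1994.

[4] R. C. Bradley, "On $\rho$-mixing except on small sets," *Pacific J. Math.*, vol. 146, pp. 217–226, 1990.

[5] X. Chen and X. Shen, "Sieve extremum estimates for weakly dependent data," *Econometrica*, vol. 66, pp. 289–314, 1998.

[6] X. Chen and H. White, "Improved rates and asymptotic normality for nonparametric neural network estimators," *IEEE Trans. Inform. Theory*, vol. 45, pp. 682–691, 1999.

[7] N. Deb and D. Mukherjee, "Trade-off between dependence and complexity for nonparametric learning — an empirical process approach," arXiv:2401.08978, 2024.

[8] J. Dedecker, M. Kroll, F. Merlevède, and M. Wendler, "The empirical process of strongly mixing data," arXiv:2612.26461, 2026.

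[9] H. Dehling, "Limit theorems for sums of weakly dependent Banach space valued random variables," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 63, pp. 393–432, 1983.

[10] J. Diestel, H. Jarchow, and A. Tonge, *Absolutely Summing Operators*. Cambridge Univ. Press, 1995.

[11] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Math. USSR-Sb.*, vol. 64, pp. 85–96, 1989.

[12] H. Hang, Y. Feng, I. Steinwart, and J. A. K. Suykens, "Learning theory estimates with observations from general stationary stochastic processes," arXiv:1605.02887, 2016.

[13] W. Kengne and M. Wade, "Deep learning from strongly mixing observations: Sparse-penalized regularization and minimax optimality," arXiv:2406.08321, 2024.

[14] M. Ledoux, *The Concentration of Measure Phenomenon*. Amer. Math. Soc., 2001.

[15] S. Ma and Y. Yang, "Minimax rates for learning spectral Barron functions by deep ReLU neural networks," arXiv:2609.39020, 2026.

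[16] F. Merlevède, M. Peligrad, and E. Rio, "Bernstein inequality and moderate deviations under strong mixing conditions," in *High Dimensional Probability V*. Inst. Math. Statist., 2009, pp. 273–292.

[17] F. Merlevède, M. Peligrad, and S. Utev, "Sharp conditions for the CLT of linear processes in a Hilbert space," *J. Theoret. Probab.*, vol. 10, pp. 681–693, 1997.

[18] D. S. Modha and E. Masry, "Minimum complexity regression estimation with weakly dependent observations," *IEEE Trans. Inform. Theory*, vol. 42, pp. 2133–2145, 1996.

[19] E. Rio, *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, 2017.

[20] Q.-M. Shao, "Maximal inequalities for partial sums of $\rho$-mixing sequences," *Ann. Probab.*, vol. 23, pp. 948–965, 1995.

[21] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, pp. 626–633, 1967.

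[22] J. W. Siegel and J. Xu, "High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions," *Appl. Comput. Harmon. Anal.*, vol. 58, pp. 1–26, 2022.

[23] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[24] G. Viennet, "Inequalities for absolutely regular sequences: Application to density estimation," *Probab. Theory Related Fields*, vol. 107, pp. 467–492, 1997.
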